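# Reliable Iterative Computation With Almost Constant Redundancy Under One-Sided Deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers circuits with fully asymmetric deviations: each gate independently turns an output 1 into 0 with probability $\epsilon_{10}$, and never turns a 0 into 1. We show that such a circuit can execute $T$ steps of any synchronous $n$-node machine of bounded degree and bounded word length, with arbitrary wiring, in width $O(n(\log^* n)^3)$ and depth $O(T+\log(n/\eta))$. The output is never wrong, and it is complete with probability at least $1-\eta$. We assume $\log(T/\eta)\le n^{1/10}$, unrestricted fan-out, reliable inputs that can be reread, and reliably latched outputs. For $T\ge\log(n/\eta)$, the result replaces von Neumann's logarithmic redundancy by a power of the iterated logarithm, at constant slowdown. With gates of fan-in $k$, it holds for every $\epsilon_{10}<1-1/k$ and fails for every larger value than $1-1/k$. In particular, finite-precision low-density parity-check (LDPC) decoders of bounded degree can be made to reach their fault-free performance at this cost.

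## I. Introduction

A digital circuit can save energy if its gates and memory cells are allowed to deviate from their nominal values. The price is the redundancy needed to obtain the right answer anyway. Von Neumann [1], with later proofs in [2], [3], showed that a logarithmic factor suffices. For a machine with $n$ nodes that runs for $T$ steps, this gives width $O(n\log(nT/\eta))$ and depth $O(T)$ at failure probability $\eta$.

For storage alone, a constant factor is enough [4], [5]. For general computation, the coded schemes of [6], [7] give stronger reliability guarantees at a larger overhead, and a recent quantum scheme has constant width overhead with logarithmic slowdown [8]. In every published construction known to us for machines with arbitrary wiring, the product of the two overheads is at least logarithmic. Krishna and Zémor [9] ask whether it can be constant. They give evidence against this even for erasures: a linear code with constant-depth targeted CNOT gates cannot have both constant rate and growing distance.

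The literature on faulty LDPC decoders, starting with [10], instead keeps the architecture fixed and measures the loss in performance. Dupraz and Leduc-Primeau [11] point out that physical deviations, such as charge leakage, are naturally asymmetric, and that designers pay to make them symmetric. They extend density evolution to asymmetric deviations and recover part of the loss by tuning the decoder. Their decoders still have degraded thresholds and error floors. This leaves open how much hardware is needed to recover all of the loss, and whether asymmetry can be put to use.

In this paper, we show that for one-sided deviations almost constant redundancy is enough, for decoders and for every other bounded-degree iterative machine. A one-sided deviation can be turned into an erasure, so a missing result can be noticed and computed again. The difficulty is that the saved data and the control logic are erased at the same rate as everything else. We use checkpoints stored in codes of rapidly increasing length. A word of length $b$ takes time polylogarithmic in $b$ to write, and is lost with probability $\exp(-b^{\Omega(1)})$. As a result, $O(\log^* n)$ levels suffice. The contributions are the following.

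1. We obtain width overhead $O((\log^* n)^3)$ with constant slowdown, up to an additive depth $O(\log(n/\eta))$, in the model of Section II.
2. We obtain it for every $\epsilon_{10}<1-1/k$, which is the whole feasible range except possibly its endpoint. We also allow a polynomially small probability $\epsilon_{01}$ of deviations in the other direction.

Several ingredients come from earlier work. Detection of one-directional errors is classical [12]. The cascade codes are adapted from [13], [14], and the restoration of repeated bits by expanders from [3]. Changing codes one direction at a time in a product code appears in [6], [7], [15]. Hierarchical self-repair is due to Gács [16], and multilevel or coded checkpoints appear in [17], [18]. Local clocks and delay-path arguments are used in [19], [20]. In particular, [20] obtains constant slowdown at bounded degree when the links are noisy but the processors are reliable. A slowdown of $2^{O(\log^* n)}$ is known for butterflies with static faults [21]. What is new here is the multilevel protocol and its analysis, in a setting where every gate and stored bit is faulty at every step.

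Section II gives the model and the results. Section III describes storage, Section IV the protocol, and Section V its analysis. The remaining proofs are in the appendices.

## II. Model and Main Results

### A. Iterative machine without deviations

A *machine* consists of a graph $G$ with $n$ nodes and maximum degree $\Delta$, an alphabet $A=\{0,1\}^q$, and a mapping $F_v$ at each node $v$. On input $x\in A^n$, it starts from $z^{(0)}=0$ and computes
$$z_v^{(t+1)}=F_v\big(x_v,(z_u^{(t)})_{u\in N[v]}\big),$$
where $N[v]$ consists of $v$ and its neighbors. We write $z^{(t+1)}=F(z^{(t)})$. The output is $z^{(T)}$.

### B. Asymmetric deviation model

A *faulty circuit* is made of layers of gates. Each gate computes a Boolean function of at most $k$ arguments, which are gates of the previous layer or bits of $x$. Independently at each gate, a result 1 becomes 0 with probability $\epsilon_{10}$, and a result 0 becomes 1 with probability $\epsilon_{01}$. The *depth* is the number of layers, and the *width* is the size of the largest layer. A stored bit must therefore pass through a faulty gate in every layer. Deviations are *one-sided* if $\epsilon_{01}=0$.

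Fan-out is unrestricted, and the layers may differ according to a schedule fixed in advance. The input is reliable, as are the channel values in [10], [11].

Since a last gate can always fail, outputs are latched. For each output bit $i$ and each $a\in\{0,1\}$, a set $Y_{i,a}$ of gates is designated. The circuit *reports* $a$ for bit $i$ if some gate of $Y_{i,a}$ outputs 1. It *computes* a function *with failure probability $\eta$* if, for every input, it never reports a wrong value and it reports all the right values with probability at least $1-\eta$.

### C. Main results

We denote by $\log^* n$ the number of applications of $\log_2$ needed to bring $n$ to at most 1.

**Theorem 1.** *Fix $k\ge2$, $\Delta$, $q$ and $\epsilon_{10}<1-1/k$, and let $\epsilon_{01}=0$. There are constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, $T\ge1$ and $0<\eta\le1/2$, with $\log(T/\eta)\le n^{1/10}$. For every machine with these parameters, $x\mapsto z^{(T)}$ is computed with failure probability $\eta$ by a faulty circuit with*
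$$\text{width}\le C\,n(\log^*n)^3,\qquad \text{depth}\le C\big(T+\log(n/\eta)\big).$$

An LDPC decoder with bounded degrees, a fixed number of bits per message and channel value, and mappings that do not depend on the iteration is a machine on its Tanner graph. Each node holds its outgoing messages, its decision and the current phase, and $I$ iterations take $T=2I+1$ steps. This covers Gallager B with a fixed threshold, quantized min-sum, and quantized belief propagation.

**Corollary 1.** *Under the conditions of Theorem 1, such a decoder has a faulty implementation of width $O(n(\log^*n)^3)$ and depth $O(I+\log(n/\eta))$ whose frame error probability exceeds the fault-free one by at most $\eta$, for every channel and every transmitted codeword.*

The next two statements are proved in Appendix A. The first uses the standard percolation argument [22]. Since a machine on a binary tree computes parity in $O(\log n)$ steps, it shows that Theorem 1 fails above $1-1/k$.

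**Proposition 1.** *If $\epsilon_{01}=0$ and $\epsilon_{10}>1-1/k$, then computing the parity of $n$ bits with failure probability $1/2$ requires $2^{\Omega(n)}$ gates.*

**Proposition 2.** *Fix $\sigma>0$ and replace the assumption $\epsilon_{01}=0$ by $\epsilon_{01}\le(\eta/(nT))^\sigma$. The bounds of Theorem 1 still hold, with constants depending also on $\sigma$, and with two changes. A value is reported when at least $\lceil4/\sigma\rceil$ gates output 1 in one of its designated groups of constant size. The guarantee is that exactly the right values are reported with probability at least $1-2\eta$.*

## III. Storage Under One-Sided Deviations

### A. From deviations to erasures

An *erasure network* is a layered network of *cells* with values in $\{0,1,\bot\}$, where $\bot$ means erased. Each cell computes an arbitrary function of a bounded number of input bits and cells of the previous layer. The cell may then be *hit*, which replaces its result by $\bot$. Conditionally on the whole past, the cells of a layer are hit independently, each with probability at most $\delta$.

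**Lemma 1.** *Let $\epsilon_{10}<1-1/k$ and $\epsilon_{01}=0$. For every fixed $\delta>0$ and every fixed bound on the fan-in of cells, an erasure network can be realized by a faulty circuit, at a constant factor in width and depth. Each cell has two groups of output gates, and has value $a\in\{0,1\}$ exactly when some gate in group $a$ outputs 1.*

The proof is in Appendix A. From now on we work with erasure networks.

### B. Codes and repair

We use the following standard fact about random regular graphs [23], [24]. There are constants $d\ge8$ and $0<\alpha\le1/4$ such that, for every large power of two $s$, some bipartite graph has $s$ left vertices of degree $d$ and $s/2$ right vertices of degree $2d$, and every set $U$ of at most $\alpha s$ left vertices has at least $\frac78d|U|$ neighbors. The right vertices define $s/2$ *parities* of $s$ bits.

For a large power of two $r$, we define two linear codes with *parameter* $r$. Their positions are divided into *sectors*.

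- The *bundle* repeats one bit $r$ times and has one sector.
- The *cascade* has sectors $V_0,\dots,V_{h-1}$ of sizes $r^3,r^3/2,\dots,2r$, and a last sector $V_h$ of size $2r$. Sector $V_0$ holds the data. For $l<h-1$, sector $V_{l+1}$ holds the parities of $V_l$. The $r$ parities of $V_{h-1}$ occupy $r$ positions of $V_h$. The other positions are linear functions of these, chosen so that all parities of $V_h$ vanish.

The last choice is possible because $r$ checks on $2r$ bits leave dimension at least $r$. The cascade has dimension $r^3$ and length $2r^3$. It has an XOR encoder of fan-in two, width $O(r^3)$ and depth $O(\log r)$.

In a *repair layer*, each unerased position keeps its value. An erased position of a cascade is restored if, for one of its $d$ parities, the value of the parity and all its other terms are known. An erased copy in a bundle is restored if one of its $d$ neighbors in the graph of size $r$ is known, the right vertices being identified with the first $r/2$ copies.

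Put $\nu=\alpha^2/(7d)$ and choose $\delta$ so that $2\delta^\nu\le1/e$. A *burst* occurs when more than a fraction $\nu$ of a sector is hit in one layer. For a sector of size $s$ and any past,
$$\mathbb P(\text{burst})\le2^s\delta^{\nu s}\le e^{-s}.\tag{1}$$

Let $\xi$ be the erased fraction of a sector, and $\xi^+$ that of the next sector, with $\xi^+=0$ for the last one. If $\xi\le\alpha$, then after a repair layer without a burst the erased fraction satisfies
$$\xi'\le\tfrac14(\xi+\xi^+)+\nu.\tag{2}$$
To see this, let $U$ be the erased set in a sector of size $s$. In a cascade, at least $\frac34d|U|$ parities have exactly one term in $U$, and at most $\xi^+s$ of them have an erased value. Hence at least $\frac34|U|-\xi^+s/d$ positions are restored. In a bundle, an unrestored copy has all its neighbors in $U$. Any $\lfloor|U|/4\rfloor+1$ copies have more than $|U|$ neighbors, so at most $|U|/4$ copies are unrestored.

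A word is *clean* if every sector has erased fraction at most $3\nu$. Fix $g$ with $2^{-g}\alpha\le\nu/2$. In the absence of bursts, (2) shows that a clean word stays clean under repair. It also shows that a word with all fractions at most $\alpha$ is clean after $g$ repair layers. Stored words are repaired in every layer.

### C. Operations on stored words

We use four operations, each made of one layer followed by $g$ repair layers.

1. Create a constant word, copy a word, or add two words of the same code.
2. Apply a Boolean function, copy by copy, to at most three bundles or input bits.
3. Select one of two words according to a bundle with the same parameter $r$. Position $i$ of each sector reads copy $i\bmod r$, and ignores the word that is not selected.
4. Take a *snapshot* of one cell. All copies of two bundles read this cell and record whether it holds $0$, $1$ or $\bot$.

Every word has a *nominal value*. For a snapshot, it is the actual state of the cell that was read. For other words, it is obtained from the nominal values of the operands. Whatever the hits, each position holds its nominal value or $\bot$.

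If the words actually used are clean and no burst occurs, the first layer leaves erased fractions at most $10\nu\le\alpha$, so the result is clean. A snapshot is clean in the absence of bursts, whatever the state of the cell it reads.

The following lemmas are proved in Appendix B.

**Lemma 2 (switching).** *Let $\mathcal C,\mathcal C'$ be bundles or cascades, with lengths $s,s'$ and dimensions $b,b'$. A $b'\times b$ binary matrix whose rows are encoded in $\mathcal C$ can be converted into the same matrix with columns encoded in $\mathcal C'$, in width $O(ss')$ and depth $O(\log s\log s')$. All intermediate words belong to $\mathcal C$ or $\mathcal C'$. If the rows are clean and no burst occurs, the columns are clean.*

**Lemma 3 (testing).** *A cascade word with parameter $r$ can be tested in width $O(r^3)$ and depth $O(\log r)$, using auxiliary sectors of size at least $r$. The verdict is a conjunction of $O(\log r)$ threshold functions, each of $2r$ cells. If some sector of the word has erased fraction above $\alpha$, the verdict is negative whatever the hits. If the word is clean and no burst occurs, the verdict is positive.*

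## IV. Multilevel Checkpointing

### A. Parameters

Put
$$\lambda=2\log^*n+2,\qquad \kappa=2+\ln(\Delta+4),\qquad K=4(\kappa+1)\lambda,$$
and let $C_0$ be a large constant. The protocol has levels $0,\dots,m$. Level $j$ uses codes with parameter $r_j$ and saves the state of the machine every $L_j$ steps. It works in rounds of duration $O(S_j)$. These scales are defined from an auxiliary sequence $u_1,\dots,u_{m+1}$ by
$$L_0=1,\qquad S_{j-1}=u_j^3,\qquad L_j=u_j^4,\qquad B_0=1,\qquad B_j=r_j^3B_{j-1}.$$
Appendix C gives powers of two $u_j$ and $r_0\le\dots\le r_m$ with the following properties.

- **(P1)** $m\le\lambda\le r_1$, $u_1\ge256$, and $u_{j+1}\ge u_j^2$.
- **(P2)** $\log_2B_j\le9\log_2r_j\le9u_j$ for $1\le j\le m$.
- **(P3)** $r_j\ge C_0(KS_{j+1}+S_{j+1}^2)$ for $j<m$, and $r_m\ge C_0\log(nT/\eta)$.
- **(P4)** $r_0(\lambda+L_1)=O(\lambda^3)$, $S_m=O(\log(nT/\eta))$, and $B_m,L_m\le n$.

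In particular,
$$L_j/S_j\le1/u_{j+1},\qquad S_j/L_{j+1}=1/u_{j+1}.\tag{3}$$

We first pad the machine. We add a path followed by a binary tree, along which a start signal reaches all the original nodes in the same step. They idle until it arrives. The length of the path is chosen so that the total number of steps is a multiple of $L_m$. We then add isolated nodes until the number of nodes is a multiple of $B_m$. The padded machine has $n'=O(n)$ nodes, degree at most $\Delta+3$, one more bit per node, and $T'\le T+L_m+O(\log n)$ steps. We keep the notation $G,A,F$ for it.

Fix nested partitions of the nodes into *level-$j$ blocks* of size $B_j$. The *children* of a block are the blocks of the level below that it contains. Two level-$j$ blocks are *adjacent* if their distance in $G$ is at most $L_j$, so a block is adjacent to itself. Distances between blocks refer to this adjacency. Adjacent blocks have adjacent parents. By (P2), each level-$j$ block is adjacent to at most
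$$B_j(\Delta+4)^{L_j}\le e^{(\kappa-1)L_j}\tag{4}$$
blocks. Finally, put $M_j=L_{j+1}/L_j$ for $j<m$, $M_m=T'/L_m$, and $N_j=S_j/S_{j-1}$.

### B. States and calls

A level-$j$ symbol is an element of $A$ together with binary *flags* numbered $j+1,\dots,m$. We extend $F$ to these symbols: it acts as before on $A$, and replaces each flag at $v$ by its AND over $N[v]$.

The state of a level-$j$ block $\beta$ consists of an *epoch* $e(\beta)\ge0$, a *cap* $c(\beta)$, and two arrays $X^-(\beta),X(\beta)$ of level-$j$ symbols on $\beta$. The cap is a multiple of $M_j$, and $c-M_j\le e\le c$. The block is *finished* if $e=c$. It *offers* epoch $e-1$, with array $X^-$. Unless it is finished, it also offers epoch $e$, with array $X$.

Let $U_{-1}=0,U_0,U_1,\dots$ be arrays on all the nodes, with $U_{e+1}=F^{L_j}(U_e)$ whenever $M_j$ does not divide $e+1$. Level $j$ is *consistent with $U$* if the following hold.

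- **(C1)** $e(\beta)\le\min\{e(\beta')+1,\,c(\beta')\}$ for all adjacent $\beta,\beta'$.
- **(C2)** An array offered for epoch $e$ is the restriction of $U_e$. If $\beta$ is finished, $X(\beta)$ is the restriction of $F^{L_j}(U_{e(\beta)-1})$.

The *ideal evolution* of level $j$ is a sequence of *calls* $w=0,1,\dots$, during which the caps stay fixed. Call $w$ has two steps.

1. A block that offers an epoch congruent to $w$ modulo 3 supplies the corresponding array, with a new flag $j$ equal to 1. Every other block supplies zeros, with flag $j$ equal to 0. This defines an array $Z_w$ on all the nodes.
2. Each block $\beta$ receives the restriction of $F^{L_j}(Z_w)$. If $e(\beta)\equiv w\pmod3$ and flag $j$ of this result is 1 on all of $\beta$, the block *advances*. It then increments $e$, moves $X$ to $X^-$, and stores the result without flag $j$ in $X$.

Under (C1), adjacent epochs differ by at most one. A block with epoch $e\equiv w$ therefore advances exactly when all adjacent blocks, itself included, offer epoch $e$. In that case its result is the restriction of $F^{L_j}(U_e)$, and each adjacent block has epoch at least $e$ and cap greater than $e$. Hence the ideal evolution preserves consistency. Writing $e_w$ for the epochs before call $w$, we also obtain
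$$e_{w+1}(\beta)\le e_w(\beta')+1\quad\text{for adjacent }\beta,\beta'.\tag{5}$$

### C. Rounds

In the actual protocol, the calls of a level are computed by the level below, and different blocks complete different numbers of calls. Let $W(\beta)$ be the number completed by $\beta$ in the current round.

A *level-0 round* consists of $S_0$ calls, evaluated directly, so that $W=S_0$. For $j\ge1$, a *level-$j$ round* consists of a load, followed by $N_j$ repetitions of a level-$(j-1)$ round and an exchange.

- **Load.** Each block sets $W=0$ and overwrites the states of its children. They get $e=0$, $c=M_{j-1}$ and $X^-=0$. Their arrays $X$ are set to the array it supplies for call 0.
- **Exchange.** A block whose children are all finished either *commits* or *misses* its commit. In a commit, it takes the children's arrays $X$ as the result of call $W$, performs step 2 of that call, and increments $W$. It then writes into the children's arrays $X$ the array it supplies for the new call, and raises their caps by $M_{j-1}$. In all other cases nothing changes.

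Deviations will enter this description only through missed commits.

**Lemma 4.** *Whichever commits are missed, a level-$j$ round preserves the consistency of level $j$. At its end, each block $\beta$ has the state it would have after $W(\beta)$ calls of the ideal evolution, and $W(\beta)\le S_j/L_j$.*

*Proof.* The case $j=0$ was shown above. Let $j\ge1$ and $M=M_{j-1}$. From the arrays $Z_w$ of the ideal evolution, define $U'_{wM+i}=F^{iL_{j-1}}(Z_w)$ for $0\le i<M$. We maintain three invariants:

- level $j-1$ is consistent with $U'$;
- each $\beta$ is in its ideal state after $W(\beta)$ calls;
- the children of $\beta$ have cap $(W(\beta)+1)M$.

The load establishes them, and a level-$(j-1)$ round preserves them by induction. At a commit, (C2) shows that the children hold the restriction of $F^{L_j}(Z_W)$. The block thus reaches its next ideal state and hands down the restriction of $Z_{W+1}=U'_{(W+1)M}$. Raising caps preserves (C1), so the invariants persist.

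The children of $\beta$ have epochs at least $W(\beta)M$, and gain at most $S_{j-1}/L_{j-1}$ in each of their rounds. This gives $W(\beta)\le S_j/L_j$.

At level $j$, (C2) and the inequality $e(\beta)\le c(\beta')$ are inherited from the ideal states. It remains to compare the epochs of adjacent blocks $\beta,\beta'$. A chain of $M$ adjacencies joins a child of $\beta$ to a child of $\beta'$. Applying (C1) along this chain gives
$$(W(\beta')+1)M\ge W(\beta)M-(M-1),$$
so $W(\beta')\ge W(\beta)-1$. Since ideal epochs never decrease, (5) gives $e(\beta)\le e(\beta')+1$ when $W(\beta)\ge1$. When $W(\beta)=0$, this follows from (C1) at the start of the round. ∎

### D. Faulty implementation

Each block stores $X^-$, $X$ and some control bits. These are $e\bmod3$, $c-e$, $W\bmod3$, and, for each flag, its AND over the array produced by the last advance.

A level-0 block keeps all its bits in bundles with parameter $r_0$, with $c-e$ written in unary. For $j\ge1$, the control bits are written in binary, in $O(r_j)$ bundles with parameter $r_j$. The nodes of a level-$j$ block are indexed by $(i_1,\dots,i_j)$ with $1\le i_l\le r_l^3$, where $i_j$ designates the child. Each bit plane of its arrays is stored in $B_{j-1}$ cascade words with parameter $r_j$, along which $i_j$ varies. Lemma 2, applied with $i_1,\dots,i_{j-2}$ fixed, converts between this format and that of the children.

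A block is *healthy* if all its stored words are clean. A burst has *rank $j$* if it occurs in a word with parameter $r_j$, or in the test of such a word. The cells used in a load or an exchange are attributed to the parent.

**Lemma 5.** *The protocol is implemented by an erasure network of width $O(n\lambda^3)$, in which a level-$j$ round has depth $O(S_j)$. Whatever the hits, the nominal values follow the protocol, with some commits missed. Moreover:*

1. *For $j\ge1$, a healthy level-$j$ block stays healthy, while idle and during level-$j$ rounds, unless it has a burst of rank $j$.*
2. *Let a level-$j$ block be healthy at the start of a load or exchange, during which neither it nor its children have a burst of rank $j$ or $j-1$. A load then makes all children healthy. An exchange keeps each healthy child healthy, and misses no commit if all children are healthy.*
3. *A node stays healthy during a level-0 call if it and its neighbors are healthy beforehand and have no burst.*

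*Proof.* A level-0 call takes a constant number of rounds of parallel operations on bundles, with $x_v$ read from the input. This gives part 3. For $j\ge1$, an exchange proceeds as follows.

(a) Using trees of bundles with parameter $r_{j-1}$, compute the AND over the children of the condition $c=e$, and of each of their stored flag ANDs.

(b) Switch a copy of the children's arrays $X$ to the level-$j$ format. Test each of these *candidate* words by Lemma 3, and keep repairing them.

(c) Take snapshots, with parameter $r_j$, of all cells of the results of (a) and of the cells that determine the verdicts. Set the commit bit to 1 if every result of (a) has an unerased cell, these results show that all children are finished, and all verdicts are positive.

(d) Update the control bits. By selection, update $X^-$ and $X$, and form the array supplied for the current call.

(e) Switch a copy of this array and of the commit bit to the level-$(j-1)$ format. Each child updates its state by selection.

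A load forms the array for call 0, switches it, and overwrites the children unconditionally.

Unerased cells carry nominal values. A nominal commit therefore occurs only when all children are nominally finished, and it uses the correct flag ANDs. This proves that the nominal values follow the protocol.

For part 1, the snapshots are clean whatever the state of the children, and so are the control bits. A candidate is selected only after a positive verdict. It then had erased fractions at most $\alpha$ when tested, and is clean $g$ layers later. Only bursts of rank $j$ were excluded in this argument. Part 2 follows from part 1, Lemmas 2 and 3, and Section III-C.

Step (c) takes $O(\lambda B_{j-1}r_j\log r_j)$ snapshots and processes them by a circuit of linear size and logarithmic depth. At $O(r_j)$ cells per bit, its width is $O(\lambda B_j)$. The counter $c-e$ is updated in logarithmic depth with $O(r_j^2)$ bundles. In total, a level-$j$ block has width $O(\lambda B_j)$ for $j\ge2$, $O(\lambda r_0B_1)$ for $j=1$, and $O(r_0(\lambda+L_1))$ for $j=0$. By (P1) and (P4), the total width is $O(n\lambda^3)$.

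By (P2), a load or exchange has depth $O(u_j^2)$. The depth $\tau_j$ of a round thus satisfies
$$\tau_j\le N_j\tau_{j-1}+O(N_ju_j^2),\qquad\text{that is,}\qquad \frac{\tau_j}{S_j}\le\frac{\tau_{j-1}}{S_{j-1}}+O(1/u_j).$$
Since $\sum_j1/u_j\le2/u_1$, we get $\tau_j=O(S_j)$ uniformly in $j$. ∎

## V. Evaluation of the Slowdown

Define the *loss* of a level-$j$ block in a round as
$$D(\beta)=S_j-L_jW(\beta)\in[0,S_j].$$
A constant factor lost at each level would give a slowdown exponential in $m$. We show that the relative losses add up instead, and that their sum is small.

### A. Backward paths

**Lemma 6.** *Let $e$ and $e'$ be the epochs before and after a level-$j$ round. For each block $\beta$, there is a block $\beta^*$ within distance $S_j/L_j$ such that $e'(\beta)\ge e(\beta^*)$ and*
$$e'(\beta)\ge e(\beta^*)+W(\beta)-2\qquad\text{or}\qquad e'(\beta)\ge c(\beta^*).\tag{6}$$

*Proof.* By Lemma 4, we can work in the ideal evolution. Let $\hat e_w$ be the largest integer at most $e_w$ that is congruent to $w$ modulo 3. Start at $\beta$ and go backward through the calls $w=W(\beta)-1,\dots,0$.

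If the current block has $e_w\not\equiv w$, or advances in call $w$, then $\hat e_{w+1}=\hat e_w+1$ at this block, and we stay there. Otherwise its epoch $a\equiv w$ is not offered by some adjacent block $\beta'$. There are two possibilities.

- If $e_w(\beta')=c(\beta')=a$, we stop with $\beta^*=\beta'$.
- If $e_w(\beta')=a-1$, we move to $\beta'$. The block we leave has $\hat e_{w+1}=a-2$, and $\hat e_w(\beta')=a-3$.

The epoch never increases along this backward path, so stopping gives the second case of (6). If we never stop, $\hat e$ decreases by one at each step. Let $\beta^*$ be the last block. The first case of (6) then follows from $\hat e_0\ge e_0-2$. ∎

Now consider a level-$(j+1)$ round and a level-$(j+1)$ block $\gamma$, and put $N=N_{j+1}$. A sequence $\beta_1,\dots,\beta_N$ of level-$j$ blocks is *admissible* if $\beta_N$ is a child of $\gamma$, and each $\beta_{i-1}$ has the same parent as some block within distance $S_j/L_j$ of $\beta_i$.

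By (4) and $\ln B_{j+1}\le S_j$, there are at most $e^{\kappa S_j}$ choices per term. There are thus at most $e^{\kappa S_{j+1}}$ admissible sequences. Their parents all lie within distance $S_{j+1}$ of $\gamma$. Let $W_i$ and $D_i$ refer to the $i$-th level-$j$ round.

**Lemma 7.** *If no level-$(j+1)$ block within distance $S_{j+1}$ of $\gamma$ misses a commit, then some admissible sequence satisfies*
$$D(\gamma)\le\sum_{i=1}^ND_i(\beta_i)+\frac{4S_{j+1}}{u_{j+1}}.$$

*Proof.* Put $M=M_j$. Let time $i$ be the end of the $i$-th exchange, and time 0 the end of the load. At these times, each parent under consideration has an unfinished child. If $a$ is the least epoch among its children, their common cap is therefore $M(\lfloor a/M\rfloor+1)$.

Let $\beta_N$ be a child of $\gamma$ with least epoch at time $N$. Given $\beta_i$, apply Lemma 6 to round $i$ to obtain $\beta^*$. Let $\beta_{i-1}$ have the least epoch at time $i-1$ among the children of the parent of $\beta^*$.

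Let $a_i$ be the epoch of $\beta_i$ at time $i$. Then $0=a_0\le\dots\le a_N$ and $\lfloor a_N/M\rfloor=W(\gamma)$. By (6), for each $i$,
$$a_i\ge a_{i-1}+W_i(\beta_i)-2\qquad\text{or}\qquad\lfloor a_i/M\rfloor>\lfloor a_{i-1}/M\rfloor.$$
The second case occurs at most $W(\gamma)\le S_{j+1}/L_{j+1}$ times, and $W_i\le S_j/L_j$. Hence
$$M(W(\gamma)+1)>a_N\ge\sum_iW_i(\beta_i)-2N-\frac{S_{j+1}}{L_{j+1}}\frac{S_j}{L_j}.$$
Multiplying by $L_j$ gives
$$D(\gamma)\le\sum_iD_i(\beta_i)+S_{j+1}\Big(\frac{2L_j}{S_j}+\frac{S_j}{L_{j+1}}+\frac{L_{j+1}}{S_{j+1}}\Big),$$
and (3) completes the proof. ∎

### B. Exponential moment of the loss

Put $\theta_j=\sum_{i=1}^j\big(4/u_i+(\kappa+1)/K\big)$. By (P1) and the choice of $K$, we have $\theta_m\le1/2$.

**Lemma 8.** *Condition on any history up to the start of a level-$j$ round, at which all level-$j$ blocks within distance $2S_j$ of a block $\gamma$ are healthy. Then*
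$$\mathbb E\,e^{KD(\gamma)}\le e^{K\theta_jS_j}.$$

*Proof.* For $j=0$ the loss is zero. We pass from $j$ to $j+1$, and write $S=S_{j+1}$. Let $\Omega$ be the set of level-$(j+1)$ blocks within distance $2S$ of $\gamma$. Let $E$ be the event that these blocks and their children have no burst of rank $j$ or $j+1$ during the round.

By (4), $|\Omega|\le e^{2\kappa S^2}$. By the counts in the proof of Lemma 5, one block and its children use at most $r_0e^{O(KS)}$ cells over the whole round. With (1), (P3) and $r_0\le r_j$, a large enough $C_0$ gives
$$\mathbb P(E^c)\le r_0\,e^{2\kappa S^2+O(KS)-r_j}\le e^{-KS}.\tag{7}$$

On $E$, the blocks of $\Omega$ stay healthy and the load makes their children healthy, by Lemma 5. If $j\ge1$, the children then stay healthy throughout the round. If $j=0$, the unhealthy region grows by at most one edge of $G$ in each of the $S$ level-0 calls, so the children of blocks within distance $S$ of $\gamma$ stay healthy. In both cases, Lemma 7 applies on $E$.

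Fix an admissible sequence. For $j\ge1$, let $H_i$ be the event that all level-$j$ blocks within distance $2S_j$ of $\beta_i$ are healthy when round $i$ starts. Since $S+2S_j\le2S$, we have $E\subseteq H_i$. Conditioning successively at the starts of rounds $N,\dots,1$ gives
$$\mathbb E\Big[\mathbf 1_E\prod_ie^{KD_i(\beta_i)}\Big]\le\mathbb E\prod_i\mathbf 1_{H_i}e^{KD_i(\beta_i)}\le e^{K\theta_jS}.$$
For $j=0$, the same bound holds because all $D_i$ vanish. We sum over admissible sequences on $E$, and use $D(\gamma)\le S$ and (7) on $E^c$:
$$\mathbb E\,e^{KD(\gamma)}\le1+\exp\big(\kappa S+4KS/u_{j+1}+K\theta_jS\big)\le e^{K\theta_{j+1}S}.\qquad∎$$

### C. Proof of Theorem 1

Initialize every level-$m$ block with $e=0$, $c=M_m$ and zero arrays. Level $m$ is then consistent with $U_e=F^{eL_m}(0)$. Run
$$J=\big\lceil(8T'+\ln(3n'/\eta))/S_m\big\rceil$$
level-$m$ rounds. By Lemma 4, a finished block nominally holds its part of the correct output.

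Let $E_m$ be the event that no burst of rank $m$ ever occurs, including in the output stage below. For large $n$, the whole network has at most $(nT/\eta)^2$ cells. Thus (1) and (P3) give $\mathbb P(E_m^c)\le\eta/3$. On $E_m$, all level-$m$ blocks are always healthy.

**Completion.** Suppose that some block is unfinished after the $J$ rounds, and apply Lemma 6 backward through them. All caps equal $M_m$, so the second case of (6) never occurs. We obtain blocks $\beta_1,\dots,\beta_J$ with
$$T'>\sum_{i=1}^J\big(S_m-D_i(\beta_i)-2L_m\big).$$
Since $T'\le JS_m/8$ and $2L_m\le S_m/8$, this gives $\sum_iD_i(\beta_i)\ge\frac34JS_m$. By (4), there are at most $n'e^{\kappa JS_m}$ such sequences. Apply Lemma 8 with successive conditioning, and then Markov's inequality. The probability that $E_m$ holds and some block is unfinished is at most
$$n'e^{(\kappa-K/4)JS_m}\le n'e^{-JS_m}\le\eta/3.$$

**Output.** Each level-$m$ block attaches to its array $X$ a flag that says whether it is finished. In a *level-$j$ display*, every level-$j$ block copies its array to its children, as in a load, and $N_j$ level-$(j-1)$ displays follow. In a level-0 display, for each output bit $i$ and each $a$, a bundle computes whether the flag is 1 and the bit equals $a$.

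Let $Y_{i,a}$ consist of the gates that signal the value 1 for the cells of these bundles, as in Lemma 1. Unerased cells are nominal, so a wrong value is never reported.

Let $f_j$ be the largest conditional probability that a level-$j$ display fails to report all bits of a given node, when its level-$j$ block starts healthy with flag 1. By (1) and (P3), $f_0\le\frac12e^{-S_0}$. For $j\ge1$, the count in (7) shows that, except with probability $e^{-KS_j}$, the relevant child is healthy at the start of each of its $N_j\ge2$ displays. By induction,
$$f_j\le e^{-KS_j}+f_{j-1}^{N_j}\le\tfrac14e^{-S_j}+\tfrac14e^{-S_j}=\tfrac12e^{-S_j}.$$
We run $J$ level-$m$ displays. The probability that $E_m$ holds, all blocks are finished, and some bit is unreported is at most $n'e^{-JS_m}\le\eta/3$.

The total failure probability is at most $\eta$. Displays obey the same width and depth bounds as rounds. The width is therefore $O(n\lambda^3)$. By (P4), the depth is $O(JS_m)=O(T+\log(n/\eta))$. Lemma 1 turns the network into the required circuit. ∎

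## VI. Conclusion

We showed that, under one-sided deviations with $\epsilon_{10}<1-1/k$, every bounded-degree iterative machine can be executed exactly with width overhead $O((\log^*n)^3)$ and, for $T\ge\log(n/\eta)$, constant slowdown. At this cost, the threshold loss and the error floor that such deviations cause in LDPC decoders can be removed.

The result is asymptotic, and its constants are far too large for practical use. It relies on unrestricted fan-out and on the machine repeating the same step. It does not cover a fixed $\epsilon_{01}>0$, and we prove no lower bound for that case. It remains open whether the factor $(\log^*n)^3$ can be replaced by a constant.

## Appendix A: Gate-Level Proofs

*Proof of Lemma 1.* The function $\varphi(p)=(1-\epsilon_{10})(1-(1-p)^k)$ is increasing and concave, with $\varphi(0)=0$ and $\varphi'(0)>1$. Its iterates from any $p>0$ therefore converge to a fixed point $p^*>0$. Choose $t$ with $(1-p^*/2)^t\le\delta$, and give each cell two groups of $t$ output gates.

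The condition that a cell should take the value $a$ is a Boolean function $\psi$ of a bounded number of earlier gate outputs and input bits. Compute $\psi$ in disjunctive normal form, with negations only in the first layer. If $\psi=0$, this circuit outputs 0 whatever the deviations. If $\psi=1$, it outputs 1 with probability at least a positive constant.

Combine $k^h$ independent copies of this circuit by a complete $k$-ary tree of OR gates. For a large constant $h$, the root outputs 1 with probability at least $p^*/2$ when $\psi=1$, and never when $\psi=0$. Use a separate tree for each of the $2t$ output gates, with a common depth for all cells. The cell is then never wrong, and it is hit with probability at most $\delta$. Different cells use different gates, so hits are conditionally independent. Note that $t$ was chosen before $\psi$ and $h$. ∎

*Proof of Proposition 1.* Declare each gate dead with probability $\epsilon_{10}$, a dead gate outputting 0. The value of a gate depends only on the inputs read by its cluster, which is the set of live gates reached from it by going backward through live gates. The size of the cluster is dominated by the total progeny of a branching process with offspring law $\mathrm{Bin}(k,1-\epsilon_{10})$. This process is subcritical, so the cluster has at least $n/k$ gates with probability $e^{-\Omega(n)}$.

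A smaller cluster misses some input bit. If its gate reported the parity, flipping that bit would cause a wrong report with the same dead gates. Every report thus requires a large cluster, and a union bound over the gates gives the claim. ∎

*Proof of Proposition 2.* Put $s=\lceil4/\sigma\rceil$. In the proof of Lemma 1, let a cell have value $a$ when group $a$, and only that group, has at least $s$ ones. Choose $t$ so that $\mathbb P(\mathrm{Bin}(t,p^*/2)<s)\le\delta/2$.

Mark each gate independently with probability $\epsilon_{01}$, a marked gate turning a result 0 into 1. A cell contains a marked gate with probability $O(\epsilon_{01})\le\delta/2$. Its trees are disjoint, so a wrong group can reach $s$ ones only if the cell contains $s$ marked gates. If such cells were erased instead, we would have an erasure network with parameter $\delta$. The actual circuit agrees with this network except with probability $(nT/\eta)^2\,O(\epsilon_{01}^s)\le\eta$. ∎

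## Appendix B: Switching and Testing

*Proof of Lemma 2.* Run the encoder of $\mathcal C'$ with whole rows as its variables. By linearity, this gives an $s'\times s$ array whose rows belong to $\mathcal C$ and whose columns belong to $\mathcal C'$. Assume that the initial rows are clean and that no burst occurs in a row or column. All rows are then clean.

From now on, restore a position whenever either its row or its column allows it. Inequality (2) holds in both directions, so the rows stay clean. We treat the sectors $V$ of $\mathcal C'$ from last to first. Assume that the sector after $V$, if there is one, has erased fraction at most $3\nu$ in every column from now on.

Call a column *bad* if its erased fraction in $V$ currently exceeds $\alpha$. Since the rows are clean, Markov's inequality shows that bad columns form a fraction at most $3\nu/\alpha\le\alpha$ of each sector of $\mathcal C$. By (2), after $g$ layers every other column has fraction at most $4^{-g}\alpha+7\nu/3\le3\nu$ in $V$, and keeps this property.

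View the set of bad columns as an erasure pattern for $\mathcal C$. By (2) without the noise term, one repair step halves its largest sector fraction. A position restored in this step is determined by at most $2d$ positions outside the pattern. Applying the same rule in every row leaves that column with erased fraction at most $6d\nu+\nu\le\alpha$ in $V$. After $g$ more layers its fraction is at most $3\nu$, and we remove it from the bad set.

After $O(\log s)$ such phases, no bad column remains. There are $O(\log s')$ sectors $V$. Finally, keep only the columns at the data positions of $\mathcal C$. ∎

*Proof of Lemma 3.* Put $\mu=\alpha/4$. For every large power of two $s$, there is a bipartite graph of bounded degree with $s$ left and $s/2$ right vertices that has the following property. For every left set $U$, all but a fraction $\mu/4$ of the right vertices have a proportion of neighbors in $U$ that is within $\mu/2$ of $|U|/s$. This follows from Chebyshev's inequality, applied to a regular graph with a small enough normalized second eigenvalue [24].

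For each sector of the word, apply such graphs in succession until $2r$ cells remain. A cell outputs $\bot$ if more than a fraction $\mu$ of its neighbors are erased, and 0 otherwise. Each stage counts as a sector. The verdict is positive if every final stage has erased fraction at most $\mu$.

An erased fraction of at least $2\mu$ is followed by one of at least $1-\mu/4\ge2\mu$, and hits can only increase it. This proves the first claim. An erased fraction of at most $\mu/2$ is followed, in the absence of a burst, by one of at most $\mu/4+\nu\le\mu/2$. Since $3\nu\le\mu/2$, this proves the second. ∎

## Appendix C: Choice of the Parameters

Let $u^*\ge256$ be a constant that is large compared with $C_0$. Let $u_1$ be the least power of two that is at least $\max\{u^*,2\log_2K\}$, and put
$$u_2=u_1^2,\qquad u_{j+2}=2^{u_j/8}.$$
We have $u_3\ge u_2^2$ because $u_1\ge256$. Moreover, $u_{j+1}\ge2u_j$ implies $u_{j+3}\ge u_{j+2}^2$. Hence $u_{j+1}\ge u_j^2$ for all $j$.

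Let $2^\ell$ be the least power of two that is at least $C_0\log(nT/\eta)$, and let $m$ be the least index with $u_m\ge\ell$. For large $n$ we have $m\ge3$. Since $u_{j+2}/16\ge2^{u_j/16}$ and $\ell\le n$, we also have $m\le2\log^*n+1$.

Replace $u_m$ by the least power of two that is at least $\max\{\ell,u_{m-1}^2\}$, and replace $u_{m+1}$ by the square of this number. Neither value increases. Thus $u_{j+1}\ge u_j^2$ and $u_{j+2}\le2^{u_j/8}$ still hold up to index $m+1$, and now $u_m\le2\ell^2$.

Put $r_j=2^{u_j}$ for $1\le j<m$, and $r_m=2^\ell$. Let $r_0$ be the least power of two that is at least $C_0(KS_1+S_1^2)$. Since $K\le r_1^{1/2}$ and $S_1=u_1^6$, we have $r_0\le r_1$ for large $u^*$, and (P1) holds. Property (P2) follows from $\sum_{i<j}u_i\le2\log_2r_j$.

For $1\le j<m$, we have $S_{j+1}=u_{j+2}^3\le r_j^{3/8}$. Hence $KS_{j+1}+S_{j+1}^2\le2r_j^{7/8}$, which gives (P3) for large $u^*$.

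Finally, $u_1=O(\log\lambda)$ gives $r_0(\lambda+L_1)=O(\lambda^2\log^{12}\lambda)=O(\lambda^3)$. We also have $L_m\le S_m=u_m^6=O(2^\ell)$ and $B_m\le2^{9\ell}=O(n^{9/10})$. This proves (P4).
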